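\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Rea}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{pr}{Proposition}[section]
\newtheorem{tm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[pr]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Remote control at optimal cost of pseudo-conformal blow-up profiles for the planar cubic Schr\"odinger equation, under a billiard condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the focusing cubic Schr\"odinger equation on a smooth bounded planar domain with Dirichlet conditions, and its pseudo-conformal solutions that concentrate $n$ ground states $Q$ at $n$ interior points. The control acts in an open set $\omega$ which need not contain these points. We assume that each point lies on a billiard path that starts and ends in $\omega$ and meets the blow-up set only once. In a convex domain, this holds for every nonempty $\omega$ and almost every position of the points. We prove that a control of arbitrarily small $L^1_tL^2_x$ norm, acting just before the blow-up time, stops the collapse and gives the bubbles prescribed velocities. They follow the corresponding straight motions for any prescribed finite time during which these avoid each other and the boundary. If the points are also visible from $\omega$, we deduce that the solution can be made global. If, in addition, the linear equation is small-time null-controllable in $H^1_0$, then the infimum of the $L^1_tL^2_x$ norms of the null controls acting in any time window around the blow-up time is exactly $\sqrt n\,\|Q\|_{L^2}$.
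\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The controlled equation and its blow-up profiles}

Let $\Omega\subset\R^2$ be a smooth bounded domain and let $\omega\subset\Omega$ be a nonempty open set. We consider
\begin{equation}\label{eq:NLS}
\left\{\begin{array}{ll}
i\partial_t\psi+\Delta\psi=-|\psi|^2\psi+v & \text{for } t>0,\ x\in\Omega,\\
\psi=0 & \text{for } t>0,\ x\in\partial\Omega,\\
\psi(0,\cdot)=\psi_0 & \text{in }\Omega,
\end{array}\right.
\end{equation}
where the control $v$ vanishes for $x\notin\omega$. For $v\in L^1_{\rm loc}(H^2\cap H^1_0)$, this problem is locally well-posed in $H^2\cap H^1_0(\Omega)$. When $v=0$, the mass $\|\psi\|_{L^2}^2$ and the energy
\[
E(\psi)=\frac12\int|\nabla\psi|^2-\frac14\int|\psi|^4
\]
are conserved, and an $H^2$ solution continues as long as its $H^1$ norm is bounded \cite{BG80}.

Let $Q$ be the positive radial $H^1(\R^2)$ solution of $\Delta Q-Q+Q^3=0$, and set $M_Q=\|Q\|_{L^2}^2$. It is a radially decreasing Schwartz function, and $Q+|\nabla Q|\le Ce^{-|x|}$. Weinstein's inequality \cite{Wei83} reads
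\begin{equation}\label{eq:GN}
E(u)\ge\frac12\|\nabla u\|_{L^2}^2\Big(1-\frac{\|u\|_{L^2}^2}{M_Q}\Big),\qquad u\in H^1(\R^2).
\end{equation}
Free solutions of mass less than $M_Q$ are therefore global. On the other hand, the pseudo-conformal solution of the equation in $\R^2$,
\[
\mathsf S(t,x)=\frac{1}{\lambda(T-t)}\exp\Big(\frac{i}{\lambda^2(T-t)}-\frac{i|x|^2}{4(T-t)}\Big)\,Q\Big(\frac{x}{\lambda(T-t)}\Big),
\]
can be placed at finitely many points of $\Omega$.

\begin{tm}[\cite{BGT03,God11}]\label{tm:profile}
Let $x_1,\dots,x_n\in\Omega$ be distinct. For $\lambda$ large enough, there are $T>0$ and a solution $\phi\in C([0,T);H^2\cap H^1_0(\Omega))$ of \eqref{eq:NLS} with $v=0$ such that $\|\phi(t)\|_{L^2}=\sqrt n\,\|Q\|_{L^2}$ and
\begin{equation}\label{eq:profile}
\Big\|\phi(t)-\sum_{j=1}^n\varphi_j\,\mathsf S(t,\cdot-x_j)\Big\|_{H^2(\Omega)}\le Ce^{-c/(T-t)},\qquad t\in[0,T).
\end{equation}
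Here $C,c>0$, and $\varphi_j\in C_c^\infty(\Omega)$ equals $1$ near $x_j$.
\end{tm}

The points $x_j$, the parameter $\lambda$, the blow-up time $T$ and the profile $\phi$ are fixed throughout.

Gagnon and Le Balc'h \cite{GLB25} began the study of these profiles from the point of view of control. They prove that, \emph{if $\omega$ contains all the points $x_j$}, a feedback prevents the blow-up of $\phi$ and of nearby solutions. They drive the state to zero when the linear equation is moreover controllable. Their method acts directly on the concentrating mass.

We ask what can be done when $\omega$ is far from the blow-up points, and at what price. The price is measured by
\[
\|v\|_{L^1L^2}=\int\|v(t)\|_{L^2(\Omega)}\,dt.
\]
This norm is invariant under the scaling of the equation, and it governs the mass balance:
\begin{equation}\label{eq:mass}
\big|\,\|\psi(t)\|_{L^2}-\|\psi_0\|_{L^2}\big|\le\|v\|_{L^1L^2}.
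\end{equation}
Thus, driving $\phi(0)$ to zero costs at least $\sqrt n\,\|Q\|_{L^2}$, even when $\omega=\Omega$. Under the assumptions below, we show that the distance adds nothing to this cost.

\subsection{Control of the blow-up profiles from a distance}

A \emph{billiard path} is a finite broken line in $\overline\Omega$ which is straight inside $\Omega$, meets $\partial\Omega$ only transversally, and reflects there according to the law of geometric optics.

\begin{ass}\label{ass:billiard}
For each $j$, there is a billiard path with both endpoints in $\omega\setminus\{x_1,\dots,x_n\}$ which passes through $x_j$ exactly once and through no other $x_k$.
\end{ass}

Only one path is required for each point. We say that $x\in\Omega$ is \emph{visible from $\omega$} if a segment contained in $\Omega$ joins $x$ to a point of $\omega$. Visible points form an open set $\mathcal V$, which is all of $\Omega$ when $\Omega$ is convex.

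\begin{pr}\label{pr:generic}
Assumption \ref{ass:billiard} holds for $(x_1,\dots,x_n)$ in an open subset of full measure of $\mathcal V^n$. It holds for all distinct points if $\omega$ contains them, or if $\omega$ contains a neighborhood of $\partial\Omega$ in $\Omega$.
\end{pr}

Our first main result says that the collapse can be stopped, and the bubbles steered, at an arbitrarily small cost.

\begin{tm}\label{tm:main1}
Suppose that Assumption \ref{ass:billiard} holds. Let $\tau>0$ and $V_1,\dots,V_n\in\R^2$ be such that, for every $t\in[0,\tau]$, the points $x_j+tV_j$ are distinct and belong to $\Omega$. For every $\varepsilon\in(0,T)$, there is a control
\[
v\in C_c^\infty((T-\varepsilon,T)\times\omega),\qquad \|v\|_{L^1L^2}\le\varepsilon,
\]
such that the solution of \eqref{eq:NLS} with $\psi_0=\phi(0)$ belongs to $C([0,T+\tau];H^2\cap H^1_0(\Omega))$ and has the following properties for every $t\in[T,T+\tau]$.
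\begin{enumerate}
\item With $B_j(t)=B(x_j+(t-T)V_j,\varepsilon)$, we have $\|\psi(t)\|_{H^1(\Omega\setminus\bigcup_jB_j(t))}\le\varepsilon$.
\item There are $\ell\in(0,\varepsilon)$, $z_j\in B_j(t)$ and $\gamma_j\in\R$, depending on $t$, such that
\begin{equation}\label{eq:decomp}
\psi(t,x)=\sum_{j=1}^n\frac{e^{i\gamma_j}}{\ell}\,Q\Big(\frac{x-z_j}{\ell}\Big)+R(x),
\end{equation}
with $\|R\|_{L^2(\Omega)}+\ell\|\nabla R\|_{L^2(\Omega)}\le\varepsilon$.
\end{enumerate}
\end{tm}

With $V_j=0$, the blow-up is postponed for as long as one wishes, although the mass remains close to $nM_Q$. With large velocities, the bubbles are brought into $\omega$ as quickly as one wishes, and they can be absorbed there. This leads to our second result.

\begin{tm}\label{tm:main2}
Suppose that Assumption \ref{ass:billiard} holds and that $x_1,\dots,x_n$ are visible from $\omega$. Let $\tau\in(0,T)$ and $\varepsilon>0$. There are $\rho>0$ and a control $v\in L^\infty(0,\infty;H^2\cap H^1_0(\Omega))$, supported in $(T-\tau,T+\tau)\times\omega$, with
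\[
\|v\|_{L^1L^2}\le\sqrt n\,\|Q\|_{L^2}+\varepsilon,
\]
such that the following holds. For every $\psi_0\in H^2\cap H^1_0(\Omega)$ with $\|\psi_0-\phi(0)\|_{H^2}<\rho$, the solution of \eqref{eq:NLS} belongs to $C([0,\infty);H^2\cap H^1_0(\Omega))$, and $\|\psi(t)\|_{H^1}\le\varepsilon$ for all $t\ge T+\tau$.
\end{tm}

To reach zero exactly, we add a hypothesis on the linear equation.

\begin{ass}\label{ass:linear}
For every $\tau>0$ and $\psi_0\in H^1_0(\Omega)$, there is $v\in L^2(0,\tau;H^1_0(\Omega))$, vanishing outside $\omega$, such that the Dirichlet solution of $i\partial_t\psi+\Delta\psi=v$, $\psi(0)=\psi_0$, satisfies $\psi(\tau)=0$.
\end{ass}

This is the $H^1_0$ form of the hypothesis made in \cite{GLB25}. By \cite{EZ10}, it follows from observability in every time with a weight in $C^\infty(\overline\Omega)$ that vanishes on $\Omega\setminus\omega$. Such observability holds when the set where the weight is nonzero satisfies the geometric control condition \cite{Leb92}.

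For $\tau\in(0,T)$, consider the controls $v\in L^1(0,T+\tau;H^1_0(\Omega))$ which vanish outside $(T-\tau,T+\tau)\times\omega$ and for which \eqref{eq:NLS} has a solution in $C([0,T+\tau];H^1_0(\Omega))$ going from $\phi(0)$ to $0$. Let $\mathcal C(\tau)$ be the infimum of their $L^1L^2$ norms.

\begin{tm}\label{tm:main3}
Suppose that Assumptions \ref{ass:billiard} and \ref{ass:linear} hold and that $x_1,\dots,x_n$ are visible from $\omega$. Then
\[
\mathcal C(\tau)=\sqrt n\,\|Q\|_{L^2}\qquad\text{for every }\tau\in(0,T).
\]
\end{tm}

\subsection{Comments and related results}

\begin{itemize}
\item \textbf{Blow-up makes fast control cheap.} The linear equation behaves very differently. If $v$ drives $\psi_0$ to zero in time $\tau$ for the linear equation, and if $\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$, then Duhamel's formula gives
\[
\Big|\int\psi_0\overline\varphi\Big|\le\|v\|_{L^1L^2}\sup_{t\le\tau}\|e^{it\Delta}\varphi\|_{L^2(\omega)}\le\tau\|\Delta\varphi\|_{L^2}\|v\|_{L^1L^2}.
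\]
For a fixed datum with some mass outside $\overline\omega$, the cost thus tends to infinity as $\tau\to0$. In Theorem \ref{tm:main3}, it depends neither on $\tau$ nor on the distance from the points to $\omega$.

\item \textbf{Control of large data.} For equations without blow-up, global controllability in large time is proved in \cite{DGL06,Lau10}. The closest work to ours in method is that of Niu and Xiang \cite{NX26}, who obtain small-time global controllability of the cubic equation on the circle. They launch a fast wave packet from $\omega$, let it imprint a phase on the solution, and remove it when it comes back, in the spirit of the return method \cite{Cor07}. We use the same principle. Phase multiplications also play a central role in bilinear control, see \cite{DN21}. In \cite{NX26}, the mass of the packets tends to infinity. Here it tends to zero, because the packets are focused on a collapsing bubble.

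\item \textbf{Continuation after blow-up.} Merle \cite{Mer92} showed that limits of solutions of slightly subcritical mass continue $\mathsf S$ beyond $T$ with an undetermined phase; see also \cite{FK11}. In the setting of Theorem \ref{tm:main1}, the velocities are undetermined as well, under a vanishing perturbation which can be supported far from the singularities.

\item \textbf{Tools.} Our wave packets have the scaling of Gaussian beams \cite{Ral82} and of nonlinear coherent states \cite{CF11}. Their interactions are computed as in multiphase geometric optics \cite{CDS10}. The motion of the bubbles is studied with a functional modelled on the energy--Morawetz functional of Rapha\"el and Szeftel \cite{RS11}, and with localized masses as in \cite{MMT06}.

\item \textbf{What is not proved.} The controls are open-loop. They are not small in $L^2_tL^2_x$ or in $L^1_tH^1_x$, and the radius $\rho$ depends on all the data, including $\varepsilon$. We only treat dimension two and the profiles of Theorem \ref{tm:profile}, not the log-log solutions of \cite{PR07}. We do not know whether Assumption \ref{ass:billiard} or visibility is necessary.
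\end{itemize}

\subsection{Strategy of the proofs of the main results}

\textbf{Free evolution.} We wait until the bubbles have a very small width $h$.

\medskip\noindent\textbf{Reversal of the collapse.} A wave packet of mass $m$, of width about $h$ and of speed $2\kappa/h^2$ multiplies a bubble that it crosses by a phase of size $hm/\kappa$. This changes the velocity of the bubble, and its rate of collapse, by about $m/\kappa$. If $\kappa$ is small, a small mass is enough for a change of order one. The phase depends only on the coordinate transverse to the motion, but three directions generate every quadratic polynomial. We therefore send three packets through each bubble, along billiard paths, and remove them when they return to $\omega$. See Propositions \ref{pr:event} and \ref{pr:kick}.

\medskip\noindent\textbf{Free flight.} The bubbles now expand slowly and move with velocities $V_j$. In their own time scale, the flight lasts of order $1/h$, so Gronwall's lemma applied to the equation gives nothing. We use instead a localized pseudo-conformal energy, whose estimate loses no power of $h$. See Proposition \ref{pr:flight}.

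\medskip\noindent\textbf{Absorption.} Once in $\omega$, the bubbles are removed by a short pulse, whose cost is their $L^2$ norm. The remainder is small in $H^1_0$.

\section{Proof of the main results}

We write $\langle f,g\rangle=\Rea\int f\overline g$. We fix an even function $\zeta\in C_c^\infty((-1,1);[0,1])$ equal to $1$ on $[-1/2,1/2]$.

\subsection{Useful lemmas}

Let $h>0$ be a parameter tending to zero, and set
\[
L=(\log|\log h|)^2,\qquad\kappa=L^{-4},\qquad\Omega_h=h^{-1}\Omega,\qquad \cS u=i\partial_su+\Delta_yu+|u|^2u.
\]
This choice of $L$ ensures that, for every fixed $C$,
\begin{equation}\label{eq:L}
\exp(L^C)=h^{-o(1)},\qquad e^{-L}=o(|\log h|^{-C}).
\end{equation}

An \emph{envelope} is a family, indexed by $h$, of solutions of $\cS f=0$ on $\R^2$ with the following property. On every interval $|s|\le C_1L^4$, the solution exists for $h$ small, and each seminorm
\[
\sup_{s,y}\,\langle y\rangle^N|\partial_{s,y}^\alpha f|
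\]
is bounded by a power of $L$, which may depend on the seminorm. We write $g=\cO(h^q)$ if each of these seminorms of $g$ is at most $h^{q-o(1)}$. The same notation is used for functions of $y$ alone and for numbers. A function is \emph{negligible} on a set if it is $O(h^N)$ there for every $N$, together with all its derivatives.

\begin{lm}\label{lm:env}
\begin{enumerate}
\item If the Schwartz seminorms of $g$ are bounded by powers of $L$ and $\|g\|_{L^2}\to0$, then the solution with datum $g$ is an envelope.
\item If $f$ is an envelope and $g=\cO(h^q)$ with $q>0$, then the solution $\tilde f$ with datum $f(0)+g$ is an envelope, and $\tilde f-f=\cO(h^q)$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $\Sigma^k=H^k\cap L^2(\langle y\rangle^{2k}dy)$. These norms generate the Schwartz topology, $\Sigma^k$ is an algebra for $k\ge2$, and $e^{is\Delta}$ has norm $O(\langle s\rangle^k)$ on $\Sigma^k$.

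In the first case, the solution $f$ is global and $\|f\|_{L^4(\R^3)}\le C\|g\|_{L^2}$, see \cite{Caz03}. We have
\[
\|D^k(|f|^2f)\|_{L^{4/3}}\le C_k\|f\|_{L^4}^2\|D^kf\|_{L^4}
\]
for $D=\nabla$, and hence also for $D=y+2is\nabla=2is\,e^{i|y|^2/4s}\nabla e^{-i|y|^2/4s}$. The Strichartz estimates then give $\|e^{-is\Delta}f(s)\|_{\Sigma^k}\le C_k\|g\|_{\Sigma^k}$.

In the second case, Duhamel's formula and Gronwall's lemma give
\[
\|\tilde f(s)-f(s)\|_{\Sigma^k}\le\exp(L^{C_k})\|g\|_{\Sigma^k},\qquad |s|\le C_1L^4,
\]
as long as the left side is at most $1$. We conclude by \eqref{eq:L}. In both cases, time derivatives are estimated through the equation.
\end{proof}

The second lemma concerns functions close to the ground state. Let
\[
\mathcal Q=\Big\{\frac{e^{i\gamma}}{\mu}Q\Big(\frac{\cdot-\xi}{\mu}\Big)\ ;\ \gamma\in\R,\ \tfrac12\le\mu\le2,\ |\xi|\le1\Big\},
\]
and, for $u\in H^1(\R^2)$,
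\[
d(u)=\inf_\gamma\|u-e^{i\gamma}Q\|_{H^1},\qquad d_{\mathcal Q}(u)=\operatorname{dist}_{H^1}(u,\mathcal Q)\le d(u).
\]
We also define $\mathbf g(y)=\zeta(|y|)(1,y_1,y_2)$, where $\zeta$ is taken nonincreasing on $[0,1]$.

\begin{lm}\label{lm:static}
There are $\alpha_0,c,C>0$ such that, if $d(u)\le\alpha_0$ and $a=\|u\|_{L^2}^2-M_Q$, then
\begin{align}
c\,d_{\mathcal Q}(u)^2&\le E(u)+\tfrac12a+C|a|\,d(u),\label{eq:coer}\\
d(u)&\le C\,d_{\mathcal Q}(u)+C\Big|\int\mathbf g\,(|u|^2-Q^2)\Big|.\label{eq:moment}
\end{align}
\end{lm}

\begin{proof}
By the implicit function theorem, $u=e^{i\gamma}\mu^{-1}(Q+\epsilon)((\cdot-\xi)/\mu)$, where $\epsilon$ is orthogonal to $iQ$, $yQ$ and $|y|^2Q$, and $|\mu-1|+|\xi|+\|\epsilon\|_{H^1}\le Cd(u)$. With $L_+=-\Delta+1-3Q^2$ and $L_-=-\Delta+1-Q^2$, we have
\begin{equation}\label{eq:expansion}
E(Q+\epsilon)+\tfrac12a=\tfrac12\langle L_+\Rea\epsilon,\Rea\epsilon\rangle+\tfrac12\langle L_-\Ima\epsilon,\Ima\epsilon\rangle+O(\|\epsilon\|_{H^1}^3).
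\end{equation}
This expansion does not use the orthogonality conditions. Under them, the quadratic part is at least $c\|\epsilon\|_{H^1}^2-C\langle\epsilon,Q\rangle^2$, by \cite{Wei85}. Since $2\langle\epsilon,Q\rangle=a-\|\epsilon\|_{L^2}^2$, we get
\[
\mu^2E(u)+\tfrac12a\ge c\|\epsilon\|_{H^1}^2-Ca^2.
\]
Dividing by $\mu^2$ and using $|\mu-1|+|a|\le Cd(u)$ gives \eqref{eq:coer}.

The differential of $(\mu,\xi)\mapsto\int\mathbf g(\mu y+\xi)Q^2(y)\,dy$ at $(1,0)$ is diagonal, by parity. Its entries are $\int|y|\zeta'(|y|)Q^2<0$ and $-2\int\zeta(|y|)y_kQ\,\partial_kQ>0$. This map is therefore a local diffeomorphism. Applying this to an element of $\mathcal Q$ nearest to $u$ gives \eqref{eq:moment}.
\end{proof}

\subsection{Collision and reflection of fast wave packets}

If $f$ is an envelope and $k\in\R^2$, Galilean invariance shows that
\[
P_k[f](s,y)=\exp\Big(\frac{ik\cdot y}{h}-\frac{i|k|^2s}{h^2}\Big)f\Big(s,y-\frac{2ks}{h}\Big)
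\]
solves $\cS u=0$. We call this function, and its translates in space and time, a \emph{packet}. Its center moves with velocity $2k/h$.

\begin{pr}\label{pr:event}
Let $p\ge1$, and let $k_0\ne k_1$ be such that $k_0/\kappa$ and $k_1/\kappa$ do not depend on $h$. In each of the two situations below, there are envelopes $f_0^\pm,f_1^\pm$, with $f_m^+-f_m^-=\cO(h)$, and a smooth function $U$ on $[-1,1]\times\R^2$ such that:
\begin{itemize}
\item[(a)] $\|\cS U(s)\|_{H^2}\le h^p$, and $|(h\nabla)^\alpha U|\le L^C$ for $|\alpha|\le2$;
\item[(b)] $U-P_{k_0}[f_0^\pm]-P_{k_1}[f_1^\pm]$ is negligible for $\pm s\ge h^{3/4}$;
\item[(c)] $U$ is negligible on $\{|s|\le2h^{3/4},\ |y|\ge h^{-1/3}/2\}$.
\end{itemize}

\noindent\textbf{Collision.} Here $k_0=0$, and $f_0^-,f_1^-$ are prescribed. With $e=k_1/|k_1|$, we have
\begin{align}
&f_0^+(0,y)=\Big(1+\frac{ih}{|k_1|}\int_\R|f_1^-(0,y+re)|^2dr\Big)f_0^-(0,y)+\cO(h^2),\label{eq:phase}\\
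&\big|\,\|f_0^+\|_{L^2}^2-\|f_0^-\|_{L^2}^2\big|\le h^p.\label{eq:elastic}
\end{align}

\noindent\textbf{Reflection.} Here $0\in\partial\Omega$, the vector $k_0$ points strictly outwards at $0$, and $k_1$ is its mirror image in the tangent line. Only $f_0^-$ is prescribed, and $\|f_0^-\|_{L^2}\to0$. We have $\|f_1^+\|_{L^2}=\|f_0^-\|_{L^2}+\cO(h)$, and $U=0$ on $\partial\Omega_h\cap\{|y|\le h^{-1/3}\}$.
\end{pr}

In a reflection, the packets $P_{k_1}[f_1^-]$ for $s<0$ and $P_{k_0}[f_0^+]$ for $s>0$ are auxiliary. They are negligible in $\Omega_h$ when $h^{3/4}\le|s|\le2h^{3/4}$, because their centers lie outside, at distance at least $c\kappa h^{-1/4}$.

\begin{proof}
\textbf{Step 1: Ansatz.} Set $\sigma=s/h$. Let $\Phi_0,\Phi_1$ be the phases in $P_{k_0},P_{k_1}$. For $m\in\mathbb Z$, let
\[
\Phi_m=(1-m)\Phi_0+m\Phi_1,\qquad k_m=(1-m)k_0+mk_1,\qquad D_m=m(1-m)|k_1-k_0|^2.
\]
For a finite sum $U=\sum_me^{i\Phi_m}u_m(\sigma,y)$, we have $\cS U=\sum_me^{i\Phi_m}R_m$, with
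\begin{equation}\label{eq:Rm}
R_m=\frac ih(\partial_\sigma+2k_m\cdot\nabla)u_m+\frac{D_m}{h^2}u_m+\Delta u_m+\sum_{a-b+c=m}u_a\overline{u_b}u_c.
\end{equation}
A function of $(\sigma,y)$, defined for $|\sigma|\le1/h$, is called \emph{inner of order $q$} if each seminorm $\sup\langle(\sigma,y)\rangle^N|\partial^\alpha_{\sigma,y}\cdot|$ is at most $h^{q-o(1)}$.

Fix a smooth function $\theta(\sigma)$, equal to $0$ for $\sigma\le-1$ and to $1$ for $\sigma\ge1$. We take
\[
u_m=(1-\theta)f_m^-+\theta f_m^++r_m,
\]
where the envelopes $f_m^\pm$ are evaluated at $(h\sigma,y-2k_m\sigma)$, $f_m^\pm=0$ for $m\notin\{0,1\}$, and the $r_m$ are inner of order $1$. Since envelopes are exact solutions,
\begin{equation}\label{eq:Rm2}
R_m=\frac ih\theta'(f_m^+-f_m^-)+\frac ih(\partial_\sigma+2k_m\cdot\nabla)r_m+\frac{D_m}{h^2}r_m+B_m,
\end{equation}
where
\[
B_m=\Delta r_m+\sum_{a-b+c=m}u_a\overline{u_b}u_c-(1-\theta)|f_m^-|^2f_m^--\theta|f_m^+|^2f_m^+.
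\]
After expansion, every term of $B_m$ contains one of the $r_a$, or a factor $\theta(1-\theta)$, or envelopes with both indices $0$ and $1$. In the last case, it decays rapidly in $(\sigma,y)$, because
\[
|y-2k_0\sigma|+|y-2k_1\sigma|\ge c\kappa(|\sigma|+|y|).
\]
Hence $B_m$ is inner of order $0$, and we have the following property.
\begin{itemize}
\item[$(*)$] If the envelopes change by $\cO(h^q)$ and the $r_a$ change by inner terms of order $q$, with $q\ge1$, then $B_m$ changes by an inner term of order $q$.
\end{itemize}

\noindent\textbf{Step 2: Gain of one order.} Suppose that all the $R_m$ are inner of order $q-1$, with $q\ge1$.

For $m\notin\{0,1\}$, we subtract $h^2R_m/D_m$ from $r_m$. This term is inner of order $q+1$.

For $m\in\{0,1\}$, write $z=y-2k_m\sigma$ and set
\[
w_m=ih\int_{-1/h}^\sigma R_m(\sigma',z+2k_m\sigma')\,d\sigma',\qquad g_m(z)=ih\int_{-1/h}^{1/h}R_m(\sigma',z+2k_m\sigma')\,d\sigma'.
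\]
Then $\frac ih(\partial_\sigma+2k_m\cdot\nabla)w_m=-R_m$, $g_m=\cO(h^q)$, and $w_m-\theta g_m$ is inner of order $q$. We add $w_m-\theta g_m$ to $r_m$, and we replace $f_m^+$ by the envelope $\tilde f_m^+$ with datum $f_m^+(0)+g_m$. The first two terms of \eqref{eq:Rm2} change by
\[
-R_m+\frac ih\theta'(\sigma)\big[(\tilde f_m^+-f_m^+)(h\sigma,z)-g_m(z)\big].
\]
By Lemma \ref{lm:env}, the bracket is $\cO(h^{q+1})$ on the support of $\theta'$. Together with $(*)$, this shows that all the new $R_m$ are inner of order $q$. Only finitely many are nonzero.

\medskip\noindent\textbf{Step 3: The collision.} Start from $f_m^+=f_m^-$ and $r_m=0$, and apply Step 2 for $q=1,\dots,p+3$. This gives (a), while (b) and (c) follow from the form of the ansatz. At the first step, $R_0=2|f_1^-|^2f_0^-$. The corresponding $g_0$ is the first-order term of \eqref{eq:phase}, up to $\cO(h^2)$. The later corrections are $\cO(h^2)$.

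To prove \eqref{eq:elastic}, observe that
\[
\Ima\sum_{a-b+c=m}(1-m)\,u_a\overline{u_b}u_c\overline{u_m}=0.
\]
Indeed, symmetrization replaces the weight $1-m$ by $(a+c-b-m)/4=0$. Hence \eqref{eq:Rm} yields
\[
\frac{d}{ds}\sum_m(1-m)\|u_m\|_{L^2}^2=2\sum_m(1-m)\Ima\int R_m\overline{u_m}=\cO(h^{p+3}).
\]
At $s=\pm1$, the differentiated sum equals $\|f_0^\pm\|_{L^2}^2$ up to $O(h^N)$ for every $N$. This proves \eqref{eq:elastic}.

\medskip\noindent\textbf{Step 4: The reflection.} Choose coordinates in which $\Omega$ lies, near $0$, above the graph of a function $\Gamma$ with $\Gamma(0)=\Gamma'(0)=0$. Then $k_0=(k',-k'')$ and $k_1=(k',k'')$, with $k''>0$. Modifying $\Gamma$ away from $0$, we may assume that $\Gamma\in C_c^\infty(\R)$ and $|k'|\,\|\Gamma'\|_{L^\infty}\le k''/2$. For $|y|\le h^{-1/3}$, the boundary of $\Omega_h$ is given by
\[
y_2=h\,\Gamma_h(y_1),\qquad \Gamma_h(y_1)=h^{-2}\Gamma(hy_1).
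\]
The function $\Gamma_h$ and its derivatives are $O(\langle y_1\rangle^2)$, uniformly in $h$. The trace of $e^{-i\Phi_0}U$ on this curve is
\[
b(\sigma,y_1)=\sum_me^{2imk''\Gamma_h(y_1)}\,u_m\big(\sigma,y_1,h\Gamma_h(y_1)\big).
\]
For $y_2$ between $0$ and $h\Gamma_h(y_1)$, and $m\in\{0,1\}$, transversality gives $|y-2k_m\sigma|\ge c\kappa(|\sigma|+|y_1|)$. Consequently, an $\cO(h^q)$ change of an envelope changes $b$ by an inner term of order $q$ in the variables $(\sigma,y_1)$. Moreover, replacing the arguments $h\sigma$ and $h\Gamma_h$ by $0$ in this contribution produces an error of order $q+1$.

We start from $f_0^+=f_0^-$, $r_m=0$ and
\[
f_1^\pm(0,z_1,z_2)=-\exp\big(-2ik''\Gamma_h(z_1-k'z_2/k'')\big)\,f_0^-(0,z_1,-z_2).
\]
This datum has the same $L^2$ norm as $f_0^-$, and it generates an envelope by Lemma \ref{lm:env}. With this choice, the $R_m$ are of order $0$ and $b$ is of order $1$.

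Suppose that the $R_m$ are of order $q-1$ and that $b$ is of order $q$. After Step 2, the $R_m$ and $b$ are all of order $q$. Define $g=\cO(h^q)$ by
\[
g(y_1-2k'\sigma,-2k''\sigma)=-\zeta(h\sigma)\,e^{-2ik''\Gamma_h(y_1)}\,b(\sigma,y_1),
\]
and add it to the data of both $f_1^-$ and $f_1^+$. The new trace is of order $q+1$. On the support of $\theta'$, the difference $f_1^+-f_1^-$ changes by $\cO(h^{q+1})$. By \eqref{eq:Rm2} and $(*)$, the $R_m$ thus remain of order $q$.

We stop when the $R_m$ are of order $p+3$ and $b$ is of order $p+4$. Subtracting $b(\sigma,y_1)\zeta(y_2-h\Gamma_h(y_1))$ from $r_0$ then cancels the trace exactly, and leaves the $R_m$ of order $p+3$.
\end{proof}

\subsection{Reversal of the collapse by a small control}

Let $t_*=T-h/\lambda$ be the time at which the bubbles have width $h$. We set
\[
u(s,y)=h\,\psi(t_*+h^2s,hy),\qquad \tilde v(s,y)=h^3v(t_*+h^2s,hy).
\]
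Equation \eqref{eq:NLS} becomes $\cS u=\tilde v$ in $\Omega_h$, and $\|\tilde v\|_{L^1L^2}=\|v\|_{L^1L^2}$. The solution $\mathsf S$ becomes the envelope
\begin{equation}\label{eq:f}
f(s,y)=\frac{e^{i/(\lambda h)}}{1-\lambda hs}\exp\Big(i\,\frac{4s-\lambda h|y|^2}{4(1-\lambda hs)}\Big)Q\Big(\frac{y}{1-\lambda hs}\Big)=e^{i/(\lambda h)+is}Q(y)+\cO(h).
\end{equation}

\begin{pr}\label{pr:kick}
Suppose that Assumption \ref{ass:billiard} holds. Fix $\delta>0$ and $V_1,\dots,V_n\in\R^2$. There is $C_1$ such that the following holds, with $S=C_1L^4$, for $h$ small. There is a control
\[
v\in C_c^\infty((t_*-h^2S,t_*+h^2S)\times\omega),\qquad\|v\|_{L^1L^2}\le CL^{-1/2},
\]
for which the solution starting from $\phi(0)$ exists in $H^2\cap H^1_0$ up to time $t_*+h^2S$, and
\begin{equation}\label{eq:kick1}
\Big\|u(S)-\sum_jF_j\Big(S,\cdot-\frac{x_j}h\Big)\Big\|_{H^2(\Omega_h)}\le h^5.
\end{equation}
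Here the $F_j$ are envelopes such that $F_j=f+\cO(h)$ and, for some $\gamma_j\in\R$,
\begin{equation}\label{eq:kick2}
\big|\,\|F_j\|_{L^2}^2-M_Q\big|\le h^5,\qquad
\Big\|e^{-ih(\frac\delta4|y|^2+\frac12V_j\cdot y)}F_j(0)-e^{i\gamma_j}Q\Big\|_{H^1}\le he^{-L/2}.
\end{equation}
\end{pr}

\begin{proof}
\textbf{Step 1: Choice of the paths.} The property required in Assumption \ref{ass:billiard} persists when the direction of the path at $x_j$ is changed slightly. We can therefore choose, for each $j$, three such paths $X_{jl}$, $l=1,2,3$. We parametrize them by arclength, with $X_{jl}(0)=x_j$, and we take the three directions $e_{jl}=X_{jl}'(0)$ pairwise nonparallel.

We can also ensure that no two of the $3n$ paths share a segment. Indeed, two paths sharing a segment have the same maximal extension, up to orientation. The maximal extensions of the paths already chosen pass through $x_j$ in at most countably many directions, and we avoid those directions.

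Two of the paths, say $X$ and $X'$, then satisfy $X(r)=X'(r')$ for only finitely many pairs $(r,r')$. Apart from the pair $(0,0)$, which occurs when the paths have the same index $j$, both $r$ and $r'$ are nonzero. Choose numbers $c_{jl}\in[1,2]$ whose ratios avoid all the ratios $r/r'$.

The projectile $(j,l)$ will be a packet with center
\[
h^{-1}X_{jl}\big(2c_{jl}\kappa(s-lh^{1/2})\big).
\]
It crosses the $j$-th bubble at time $s=lh^{1/2}$. If $C_1$ exceeds the lengths of all the paths, its journey is contained in $|s|<S$.

Two projectiles always remain at distance at least $c\kappa h^{-1/2}$ from each other. For projectiles with the same $j$ and for $\kappa|s|$ small, this holds because they travel on distinct lines through $x_j/h$ and reach this point at least $h^{1/2}$ apart in time. In all other cases, the choice of the $c_{jl}$ and compactness give a distance at least $c/h$.

\medskip\noindent\textbf{Step 2: Choice of the envelopes.} The functions $(y\cdot e_{jl}^\perp)^2$, $l=1,2,3$, span the quadratic forms on $\R^2$. There are thus real polynomials $q_{jl}$, of degree at most two, such that
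\[
\sum_{l=1}^3q_{jl}(y\cdot e_{jl}^\perp)=\frac{\lambda+\delta}{4}|y|^2+\frac12V_j\cdot y.
\]
Fix $C_0$ so that $C_0L^2+q_{jl}\ge L^2$ on $[-2L,2L]$, and set
\[
W_{jl}(\xi)=\zeta\Big(\frac{\xi}{2L}\Big)^2\big(C_0L^2+q_{jl}(\xi)\big).
\]
At its collision time, we prescribe the incoming envelope of the projectile $(j,l)$ to be
\begin{equation}\label{eq:projectile}
(c_{jl}\kappa)^{1/2}\,W_{jl}(y\cdot e_{jl}^\perp)^{1/2}\,\pi^{-1/4}e^{-(y\cdot e_{jl})^2/2}.
\end{equation}
Its mass is $O(\kappa L^3)=O(L^{-1})$, so Lemma \ref{lm:env} applies.

We now use Proposition \ref{pr:event}, with $p=10$, at every event, that is, at every collision and every reflection. The bubble $j$ starts with the envelope $f$ and undergoes three successive collisions. Call $F_j$ its final envelope. Each projectile is continued forward through the reflections that follow its collision. It is continued backward through those that precede it, by the symmetry $u(s)\mapsto\overline u(-s)$. Its mass stays $O(L^{-1})$.

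Each collision changes the envelope of the bubble by $\cO(h)$, and takes place at a time $O(h^{1/2})$. Therefore \eqref{eq:phase} and \eqref{eq:f} give
\[
F_j(0,y)=e^{i/(\lambda h)}\Big(1-\frac{i\lambda h}{4}|y|^2+ih\sum_{l=1}^3W_{jl}(y\cdot e_{jl}^\perp)\Big)Q(y)+\cO(h^{3/2}).
\]
For $|y|\le L$, the parenthesis equals $1+ih(3C_0L^2+\frac\delta4|y|^2+\frac12V_j\cdot y)$. For $|y|\ge L$, it differs from this expression by $O(h|y|^2)$, and the same holds for the gradient. The decay of $Q$ now gives the second estimate in \eqref{eq:kick2}, with $\gamma_j=1/(\lambda h)+3C_0L^2h$. The first one follows from \eqref{eq:elastic}.

\medskip\noindent\textbf{Step 3: Approximate solution and control.} Between events, we multiply each packet, bubble or projectile, by a cutoff of radius $h^{-1/8}$ around its center. Near an event $(s_e,y_e)$, we replace the packets involved by the function $U$ of Proposition \ref{pr:event}, multiplied by $\zeta(h^{1/3}|y-y_e|)$. The two descriptions are glued by the time cutoff $\zeta((s-s_e)/(2h^{3/4}))$. The time windows of the events involving a given packet are disjoint.

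By (b) and (c), these cutoffs create negligible errors. Outside its reflection windows, a projectile is at distance at least $c\kappa h^{-1/4}$ from $\partial\Omega_h$. Outside its collision window, it is at least that far from the bubble it hits, and it is always at distance $c/h$ from the others. So every piece satisfies the Dirichlet condition. By Step 1, the products of different pieces are negligible.

Finally, we multiply each projectile $P$ by a smooth function $\vartheta(s)$. This function rises monotonically from $0$ to $1$ during a time $h$ at the start of the journey, and falls back in the same way at the end. We have
\[
\cS(\vartheta P)=\vartheta\,\cS P+\big[i\vartheta'P+(\vartheta^3-\vartheta)|P|^2P\big].
\]
Let $\tilde v$ be the sum of the brackets. It is smooth and, in the original variables, it is supported within $O(h^{7/8})$ of the endpoints of the paths, hence in $\omega$. Moreover,
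\[
\|\tilde v\|_{L^1L^2}\le CL^{-1/2}+hL^C.
\]
The sum $u_a$ of all the pieces vanishes on $\partial\Omega_h$ and satisfies, for $|s|\le S$,
\[
\|\cS u_a-\tilde v\|_{H^2(\Omega_h)}\le Ch^{10},\qquad |(h\nabla)^\alpha u_a|\le L^C\quad(|\alpha|\le2).
\]

\noindent\textbf{Step 4: The exact solution.} Before the control starts, $\psi=\phi$. By \eqref{eq:profile}, the difference $r=u-u_a$ satisfies $\|r(-S)\|_{H^2}\le h^{10}$. On $H^2\cap H^1_0(\Omega_h)$, consider the norm
\[
\|r\|_h=\|r\|_{L^2}+h^2\|\Delta r\|_{L^2},
\]
which is preserved by the linear flow. Elliptic regularity and the Sobolev inequalities hold uniformly on the dilated domains $h^{-2}\Omega$. After rescaling, they give
\[
\big\||u_a+r|^2(u_a+r)-|u_a|^2u_a\big\|_h\le C\big(L^C+h^{-1}\|r\|_h\big)^2\|r\|_h.
\]
As long as $\|r\|_h\le h$, Gronwall's lemma and \eqref{eq:L} yield $\|r\|_h\le h^{10}\exp(L^{C})\le h^9$. Thus $u$ exists on $[-S,S]$ and $\|r(S)\|_{H^2}\le Ch^7$. At time $S$, only the bubbles remain in $u_a$. This proves \eqref{eq:kick1}.
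\end{proof}

\subsection{Free flight of the bubbles}

In this section there is no control, and we choose the origin of time so that the bubbles have width
\[
\ell(t)=\delta t,\qquad t\in[t_1,t_2].
\]
Fix positive numbers $\tau_0,V_0,r_0$. We assume that $t_2\le\tau_0$ and $h\le\ell(t_1)\le2h$. Let $z_j(t)$ be affine functions, with $\dot z_j=V_j$ and $|V_j|\le V_0$, such that the balls $B(z_j(t),2r_0)$ are disjoint and contained in $\Omega$. The constants $c,C,K$ of this section depend only on $n,\tau_0,V_0,r_0$. We take $\delta\le1$ so small that $\ell\le\min(1,r_0^2/4)$.

Fix a smooth nondecreasing function $\varpi$ with $\varpi(r)=r/2$ for $r\le1$ and $\varpi(r)=1$ for $r\ge3$. Define
\[
\Theta(t,x)=\sum_j\bigg[\frac{\sqrt\ell}{t}\int_0^{|x-z_j|}\varpi\Big(\frac r{\sqrt\ell}\Big)\zeta\Big(\frac r{r_0}\Big)dr+\frac12\zeta\Big(\frac{|x-z_j|}{r_0}\Big)V_j\cdot(x-z_j)\bigg].
\]
The gradient of $\Theta$ is supported in the balls $B(z_j,r_0)$. In the \emph{core} $B(z_j,\sqrt\ell)$, the function $\Theta$ coincides, up to a function of time, with
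\begin{equation}\label{eq:Thetaj}
\Theta_j=\frac{|x-z_j|^2}{4t}+\frac12V_j\cdot(x-z_j).
\end{equation}

Choose smooth real functions $\chi_j(t,x)$, with first derivatives bounded by $C$, such that $\sum_j\chi_j^2=1$ and $\chi_j=1$ on $B(z_j,r_0)$. For a free solution $\psi$, extended by zero outside $\Omega$, we set
\[
w=e^{-i\Theta}\psi,\qquad u_j(t,y)=\ell\,(\chi_jw)(t,z_j+\ell y),\qquad a_j=\|u_j\|_{L^2}^2-M_Q,\qquad\beta=\max_jd(u_j).
\]
Finally, let $\eta=|\log h|^{-3}$.

\begin{pr}\label{pr:flight}
There are $\delta_0,K>0$ such that, for each $\delta\in(0,\delta_0)$, the following holds for all sufficiently small $h$. Suppose that $\psi(t_1)\in H^2\cap H^1_0(\Omega)$ and
\begin{equation}\label{eq:hyp}
E(w(t_1))\le\eta^2,\qquad\max_j|a_j(t_1)|\le h^3,\qquad\beta(t_1)\le h^{1/2}.
\end{equation}
Then $\psi$ exists in $H^2\cap H^1_0$ on $[t_1,t_2]$. At each time, it has the form \eqref{eq:decomp}, with
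\[
\|\psi(t)\|_{H^1(\Omega\setminus\bigcup_jB(z_j,r_0))}+\|R\|_{L^2}+\ell\|\nabla R\|_{L^2}\le K\delta.
\]
\end{pr}

\begin{proof}
We work on the largest interval starting at $t_1$ on which the solution exists and
\begin{equation}\label{eq:boot}
\beta(t)\le\delta^{3/2},\qquad\int_{t_1}^t\frac{\beta}{\ell}\,dt'\le1.
\end{equation}
The $H^1$ norm is bounded there, so it suffices to improve these two inequalities strictly. Introduce the nondecreasing function
\[
\cN(t)=\eta+\ell(t)^3+\sup_{t_1\le t'\le t}\ \max_j\frac{d_{\mathcal Q}(u_j(t'))}{\ell(t')}.
\]

\noindent\textbf{Step 1: Exterior bounds and local masses.} Let $\cX=\Omega\setminus\bigcup_jB(z_j,\sqrt\ell/2)$. On $\{|y|\ge\ell^{-1/2}/2\}$, the elements of $\mathcal Q$ are $O(\ell^4)$ in $H^1\cap L^4$. Since $w=\sum_j\chi_j(\chi_jw)$, we obtain
\begin{equation}\label{eq:ext}
\|w\|_{L^2(\cX)}\le C\ell\cN,\qquad\|\nabla w\|_{L^2(\cX)}\le C\cN,\qquad\|w\|_{L^4(\cX)}^4\le C(\beta+\ell^2)\cN^2.
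\end{equation}
The derivatives of $\chi_j$ are supported in the part of $\cX$ where $\nabla\Theta=0$. Hence
\[
|\dot a_j|=\Big|\int\partial_t(\chi_j^2)|\psi|^2+2\nabla(\chi_j^2)\cdot\Ima(\overline\psi\nabla\psi)\Big|\le C\ell\cN^2.
\]
We integrate, and use $h^3\le\ell^2\eta^2$ and the conservation of the total mass:
\begin{equation}\label{eq:aj}
|a_j|\le\frac C\delta\,\ell^2\cN^2,\qquad\Big|\sum_ja_j\Big|\le nh^3.
\end{equation}

\noindent\textbf{Step 2: Coercivity.} Since $\sum_j\chi_j^2=1$, we have
\[
\ell^{-2}\sum_jE(u_j)=\sum_jE(\chi_jw)\le E(w)+C\|w\|_{L^2(\cX)}^2+C\|w\|_{L^4(\cX)}^4.
\]
Summing \eqref{eq:coer} over $j$, and using \eqref{eq:ext} and \eqref{eq:aj}, we find
\[
c\,\ell^{-2}\sum_jd_{\mathcal Q}(u_j)^2\le E(w)+Ch+C\Big(\ell^2+\frac\beta\delta\Big)\cN^2.
\]
The coefficient of $\cN^2$ is $O(\delta^{1/2})$. For $\delta$ small, taking the supremum in time gives
\begin{equation}\label{eq:N}
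\cN(t)^2\le C\Big(\eta^2+\ell(t)^6+\sup_{t_1\le t'\le t}\max\big(E(w(t')),0\big)\Big).
\end{equation}

\noindent\textbf{Step 3: Variation of the energy.} Let $G=\partial_t\Theta+|\nabla\Theta|^2$. The function $w$ satisfies
\[
\partial_tw=i(\Delta w+|w|^2w)-2\nabla\Theta\cdot\nabla w-(\Delta\Theta)w-iGw.
\]
We pair this equation with $-\Delta w-|w|^2w$ and integrate by parts. There is no boundary term, because $w=0$ on $\partial\Omega$ and $\nabla\Theta=0$ near $\partial\Omega$. We obtain
\begin{equation}\label{eq:dE}
\frac d{dt}E(w)=-2\Rea\int D^2\Theta(\nabla w,\nabla\overline w)+\frac12\int\Delta\Theta\,|w|^4-\big\langle\nabla w,\,w\nabla\Delta\Theta+iw\nabla G\big\rangle.
\end{equation}
The definition of $\Theta$ and the inequalities $\varpi,\varpi'\ge0$ on $[0,\infty)$ give
\[
D^2\Theta\ge-C\Big(1+\frac{\sqrt\ell}t\Big),\quad|D^2\Theta|\le\frac Ct,\quad|D^3\Theta|\le\frac C{t\sqrt\ell},\quad |\nabla\Theta|+t|\nabla G|\le C\Big(1+\frac{\sqrt\ell}t\Big).
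\]
Recall that $\ell/t=\delta\le1$. By \eqref{eq:ext}, the complement of the cores contributes at most $C\mathsf k\,\cN^2$ to \eqref{eq:dE}, where
\[
\mathsf k(t)=1+\frac{\sqrt\ell}{t}+\frac\beta\ell,\qquad\int_{t_1}^t\mathsf k\le C.
\]

In the $j$-th core, $D^2\Theta=\mathrm{Id}/(2t)$ and $\nabla G=\nabla\Delta\Theta=0$. With $\zeta_j=\zeta(|x-z_j|/\sqrt\ell)$, the contribution of this core is
\[
-\frac1t\int_{B(z_j,\sqrt\ell)}\Big(|\nabla w|^2-\frac12|w|^4\Big)\le-\frac2tE(\zeta_jw)+\frac C{t\ell}\|w\|_{L^2(\cX)}^2+\frac Ct\|w\|_{L^4(\cX)}^4.
\]
The last two terms are at most $C\mathsf k\,\cN^2$. For the first, note that $\|\zeta_jw\|_{L^2}^2\le M_Q+a_j$. Since $\|\nabla Q\|_{L^2}^2=M_Q$, we also have
\[
\|\nabla(\zeta_jw)\|_{L^2}^2=M_Q\,\ell^{-2}\big(1+O(\beta+\ell^2)\big).
\]
Therefore \eqref{eq:GN} and \eqref{eq:aj} give
\[
-\frac2t\sum_jE(\zeta_jw)\le\frac1{t\ell^2}\Big(\sum_ja_j+C(\beta+\ell^2)\max_j|a_j|\Big)\le\frac{nh^3}{t\ell^2}+C\mathsf k\,\cN^2.
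\]
It is here that the common width of the bubbles matters: their exchanges of mass cancel at leading order.

We have shown that $\frac d{dt}E(w)\le nh^3/(t\ell^2)+C\mathsf k\,\cN^2$. The integral of the first term is at most $nh$, which is less than $\eta^2$. By \eqref{eq:hyp}, \eqref{eq:N} and Gronwall's lemma,
\begin{equation}\label{eq:Nbound}
\cN(t)\le C\big(\eta+\ell(t)^3\big).
\end{equation}

\noindent\textbf{Step 4: Widths and centers.} We have
\[
\partial_t|w|^2+2\operatorname{div}\big(\Ima(\overline w\nabla w)+|w|^2\nabla\Theta\big)=0,
\]
and $(\partial_t+2\nabla\Theta\cdot\nabla)\big((x-z_j)/\ell\big)=0$ in the $j$-th core. This core contains the support of $\mathbf g((x-z_j)/\ell)$. It follows that
\[
\Big|\frac d{dt}\int\mathbf g\,|u_j|^2dy\Big|=\frac2{\ell^2}\Big|\int\nabla\mathbf g\cdot\Ima(\overline{u_j}\nabla u_j)\,dy\Big|\le\frac{C\,d_{\mathcal Q}(u_j)}{\ell^2}\le\frac{C\cN}{\ell},
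\]
because the current $\Ima(\overline u\nabla u)$ vanishes for $u\in\mathcal Q$. Since $\log(t_2/t_1)\le|\log h|$, estimates \eqref{eq:moment}, \eqref{eq:hyp} and \eqref{eq:Nbound} yield
\begin{gather*}
\beta(t)\le\frac C\delta\big(\eta|\log h|+\ell(t)^3\big)\le\frac{C}{\delta|\log h|^2}+C\delta^2,\\
\int_{t_1}^t\frac\beta\ell\,dt'\le\frac C{\delta^2}\big(\eta|\log h|^2+\ell(t)^3\big)\le\frac C{\delta^2|\log h|}+C\delta.
\end{gather*}
Choosing first $\delta$ and then $h$ small improves \eqref{eq:boot}. The solution thus exists up to time $t_2$.

The exterior estimate follows from \eqref{eq:ext} and \eqref{eq:Nbound}, as $\nabla\Theta=0$ outside the balls $B(z_j,r_0)$. To obtain the decomposition, write $\psi=e^{i\Theta}\sum_j\chi_j(\chi_jw)$, and use $\beta\le\delta^{3/2}$ and $\ell|\nabla\Theta|\le C\delta$. The latter bound allows us to replace $e^{i\Theta}$ by its value at $z_j$ on the $j$-th bubble, with an error $O(\delta)$.
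\end{proof}

\subsection{Steering at vanishing cost: end of the proof of Theorem \ref{tm:main1}}

\begin{proof}[Proof of Theorem \ref{tm:main1}]
Choose $r_0<\varepsilon/2$ such that the balls $B(x_j+tV_j,3r_0)$ are disjoint and contained in $\Omega$ for $t\in[0,\tau]$. Take $\tau_0=\tau+1$ and $V_0=1+\max_j|V_j|$. Fix $\delta<\delta_0$ with $(K+\tau_0)\delta<\varepsilon$.

Let $v$ be given by Proposition \ref{pr:kick}. Since $h^2S=o(h)$, this control is supported in $(T-\varepsilon,T)\times\omega$ for $h$ small, and its cost tends to zero with $h$.

We apply Proposition \ref{pr:flight} in the time variable $t'=t-t_*+h/\delta$, with
\[
\ell=\delta t',\qquad z_j=x_j+(t-t_*)V_j,\qquad t_1=\frac h\delta+h^2S,\qquad t_2=\frac h\delta+\frac h\lambda+\tau.
\]
It remains to verify \eqref{eq:hyp}. At $t'=t_1$, we have $\ell/h=1+\cO(h)$ and $(z_j-x_j)/h=\cO(h)$. The bounds on $a_j$ and $\beta$ then follow from \eqref{eq:f}, \eqref{eq:kick1}, \eqref{eq:kick2} and $F_j=f+\cO(h)$.

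For the energy, let
\[
\psi_j(t,x)=\frac1hF_j\Big(\frac{t-t_*}{h^2},\frac{x-x_j}h\Big).
\]
This is a Schwartz solution of the free equation in $\R^2$. At $t'=t_1$, it is negligible outside the $j$-th core. Since $h|\nabla\Theta|\le C$, estimate \eqref{eq:kick1} gives
\[
E(w(t_1))=\sum_jE(e^{-i\Theta_j}\psi_j)\big|_{t'=t_1}+O(h^3).
\]
The quantity $t'^2E(e^{-i\Theta_j}\psi_j)$ is constant. This is the pseudo-conformal conservation law, and it also follows from \eqref{eq:dE} with $\Theta_j$ in place of $\Theta$. We evaluate it at $t=t_*$, where $t'=h/\delta\le t_1$ and
\[
\Theta_j(x_j+hy)=h\Big(\frac\delta4|y|^2+\frac12V_j\cdot y\Big).
\]
By \eqref{eq:expansion} and \eqref{eq:kick2}, at that time
\[
|E(e^{-i\Theta_j}\psi_j)|\le Ch^{-2}\big(h^5+h^2e^{-L}\big)\le Ce^{-L}.
\]
Hence $E(w(t_1))\le Ce^{-L}\le\eta^2$, by \eqref{eq:L}.

Proposition \ref{pr:flight} now applies. Since $|z_j-x_j-(t-T)V_j|\le Ch$, it gives both conclusions of the theorem.
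\end{proof}

\subsection{Absorption of the bubbles: end of the proofs of Theorems \ref{tm:main2} and \ref{tm:main3}}

\begin{proof}[Proof of Theorem \ref{tm:main2}]
Choose $y_j\in\omega$ with $[x_j,y_j]\subset\Omega$. This condition is open, so we may assume that $y_j-y_k$ and $x_j-x_k$ are linearly independent for $j\ne k$. The points $x_j+t(y_j-x_j)$ are then distinct for each $t\in[0,1]$. Fix $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ near every $y_j$.

Apply Theorem \ref{tm:main1} with duration $\tau/2$, velocities $V_j=2(y_j-x_j)/\tau$, and a small parameter $\varepsilon'<\tau$. Let $T_1=T+\tau/2$ and $\psi_1=\psi(T_1)$. For $\varepsilon'$ small, that theorem and \eqref{eq:mass} give
\[
\|(1-\chi)\psi_1\|_{H^1}\le C_\chi\varepsilon',\qquad\|\psi_1\|_{L^2}\le\sqrt n\,\|Q\|_{L^2}+\varepsilon'.
\]

On a short interval $(T_1,T_1+\nu)$, we apply the control $v=-i\nu^{-1}\chi\psi_1$. Its cost is at most $\|\psi_1\|_{L^2}$, and its $L^1H^2$ norm does not depend on $\nu$. For $\nu$ small, the solution therefore exists on this interval and is bounded in $H^2$, uniformly in $\nu$. By Duhamel's formula,
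\[
\psi(T_1+\nu)=e^{i\nu\Delta}\psi_1-\frac1\nu\int_0^\nu e^{it\Delta}(\chi\psi_1)\,dt+O_{H^2}(\nu).
\]
This tends to $(1-\chi)\psi_1$ in $H^2$ as $\nu\to0$. Fix $\nu<\tau/2$ such that $\|\psi(T_1+\nu)\|_{H^1}<2C_\chi\varepsilon'$, and set $v=0$ afterwards. The total cost is at most $\sqrt n\,\|Q\|_{L^2}+2\varepsilon'$.

By continuous dependence, the same control gives the same strict bound at time $T_1+\nu$ for all data in an $H^2$ neighborhood of $\phi(0)$. For $\varepsilon'$ small, the conservation laws and \eqref{eq:GN} keep the $H^1$ norm below $C\varepsilon'$ from then on. The solution is global in $H^2\cap H^1_0$, by \cite{BG80}. It remains to take $\varepsilon'$ small compared with $\varepsilon$.
\end{proof}

The last ingredient is the $H^1_0$ version of the local result used in \cite{GLB25}. We prove it in Appendix \ref{app:local}.

\begin{lm}\label{lm:local}
Suppose that Assumption \ref{ass:linear} holds, and let $\tau>0$. There is $C_\tau$ such that, for every sufficiently small $\psi_0\in H^1_0(\Omega)$, some control $v$ vanishing outside $\omega$, with $\|v\|_{L^2(0,\tau;H^1_0)}\le C_\tau\|\psi_0\|_{H^1}$, gives a solution $\psi\in C([0,\tau];H^1_0(\Omega))$ of \eqref{eq:NLS} with $\psi(\tau)=0$.
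\end{lm}

\begin{proof}[Proof of Theorem \ref{tm:main3}]
The lower bound is \eqref{eq:mass}. For the upper bound, apply Theorem \ref{tm:main2} with $\tau/2$ and a small $\varepsilon$, and then Lemma \ref{lm:local} on $(T+\tau/2,T+\tau)$. This gives
\[
\mathcal C(\tau)\le\sqrt n\,\|Q\|_{L^2}+\big(1+\sqrt\tau\,C_{\tau/2}\big)\varepsilon.
\]
We conclude by letting $\varepsilon\to0$.
\end{proof}

\appendix

\section{Appendix}

\subsection{The billiard condition}

\begin{proof}[Proof of Proposition \ref{pr:generic}]
If $\omega$ contains the points, or a neighborhood of the boundary, then every line through $x_j$ contains a segment in $\Omega$ which has $x_j$ in its interior and both endpoints in $\omega$. It suffices to choose a line avoiding the other points.

In general, Assumption \ref{ass:billiard} is an open condition, because a billiard path depends continuously on its initial position and direction. The billiard flow on $\Omega\times\mathbb S^1$ is defined for all times outside a null set, with transversal reflections, and it preserves Lebesgue measure \cite[Chapter 6]{CFS82}. The following sets of states $(x,e)$ are also null.
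\begin{itemize}
\item The states whose trajectory meets $\omega$ at a negative time but at no positive time. This is Poincar\'e's recurrence theorem.
\item The states whose trajectory passes through $(x,-e)$. By reversibility, such a trajectory hits $\partial\Omega$ orthogonally. Orthogonal directions form a null set for the measure preserved by the billiard map.
\item The states whose trajectory passes through $(x,e')$ for some $e'\ne\pm e$. A trajectory has at most countably many transversal self-crossings, so it spends zero time in this set. We conclude by Fubini's theorem and the invariance of the measure.
\end{itemize}

For $x\in\mathcal V$, the directions $e$ for which the backward trajectory reaches $\omega$ before any reflection form a nonempty open set. Thus, for almost every $x\in\mathcal V$, there is a direction $e$ whose trajectory meets $\omega$ in both time directions and passes through $x$ only with direction $e$.

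If this trajectory is not periodic, it passes through $x$ only once. If it has least period $t_p$, choose $t_-\in(-t_p,0)$ at which it lies in $\omega$, and keep the arc $[t_-,t_-+t_p]$. In both cases we get a billiard path with endpoints in $\omega\setminus\{x\}$ that passes through $x$ exactly once.

Such a path has zero area. For almost every $x_j\in\mathcal V$, almost every choice of the other points therefore avoids it. Fubini's theorem completes the proof.
\end{proof}

\subsection{Local null-controllability in the energy space}\label{app:local}

\begin{proof}[Proof of Lemma \ref{lm:local}]
The Strichartz estimate of Blair, Smith and Sogge \cite{BSS08} for the Dirichlet Laplacian gives
\[
\|e^{it\Delta}u\|_{L^4((0,\tau)\times\Omega)}\le C\|u\|_{H^{1/3}}.
\]
Apply it to $(-\Delta)^{1/3}u$. Since $(-\Delta)^{-1/3}$ maps $L^4(\Omega)$ into $L^\infty(\Omega)$, the linear flow maps $H^1_0$ continuously into
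\[
Y=C([0,\tau];H^1_0(\Omega))\cap L^4(0,\tau;L^\infty(\Omega)).
\]
By Minkowski's inequality, the Duhamel operator maps $L^1(0,\tau;H^1_0)$ into $Y$.

Consider the bounded map $v\mapsto i\int_0^\tau e^{-it\Delta}v(t)\,dt$, defined on the closed subspace of $L^2(0,\tau;H^1_0)$ formed by the controls vanishing outside $\omega$. Assumption \ref{ass:linear} says that it is onto $H^1_0$. It thus has a bounded linear right inverse $\mathcal L$. For $\psi\in Y$, set
\begin{align*}
v_\psi&=\mathcal L\Big(\psi_0+i\int_0^\tau e^{-it\Delta}|\psi|^2\psi\,dt\Big),\\
\mathcal G(\psi)(t)&=e^{it\Delta}\psi_0+i\int_0^te^{i(t-t')\Delta}\big(|\psi|^2\psi-v_\psi\big)\,dt'.
\end{align*}
By construction, $\mathcal G(\psi)(\tau)=0$. The product rule and H\"older's inequality give
\[
\big\||\psi|^2\psi-|\tilde\psi|^2\tilde\psi\big\|_{L^1(0,\tau;H^1_0)}\le C\big(\|\psi\|_Y+\|\tilde\psi\|_Y\big)^2\|\psi-\tilde\psi\|_Y.
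\]
For $\psi_0$ small, $\mathcal G$ is therefore a contraction on a ball of $Y$ of radius $C\|\psi_0\|_{H^1}$. Its fixed point $\psi$ and the control $v_\psi$ have the required properties.
\end{proof}

\end{document}
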